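# Instance-wise Partial AUC Reformulation without Case Analysis: Proof and Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial AUC (PAUC), in its one-way (OPAUC) and two-way (TPAUC) forms, evaluates a classifier on a prescribed part of its ROC curve. Shao, Xu, Yang, Bao and Huang showed that the pair-wise squared surrogate of either metric is equivalent to an instance-wise min-max-min problem that involves no sorting. The main difficulty is that the range of the maximizing variable depends on the minimizing variables. Their proof handles this by solving two piecewise optimization problems, in five cases altogether. We show that neither problem has to be solved. Up to a constant, the objective is a sum of two squares minus a third, and one explicit feasible point makes the third square cancel one of the other two. This proves the equivalence for both metrics, for populations and samples at once, with ties allowed. We also give a short proof of the accompanying generalization bound. As a byproduct, we obtain a smooth, strongly concave and asymptotically unbiased objective that needs neither a regularizer nor a coupled constraint.

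## 1 Introduction

The area under the ROC curve (AUC) is the probability that a positive instance is scored above a negative one. When only small false positive rates are acceptable, one keeps just the highest-scoring negatives, which gives OPAUC. Keeping only the lowest-scoring positives as well gives TPAUC. Both metrics are awkward for stochastic optimization, since they involve pairs of instances and the relevant pairs depend on a ranking of all the data.

Shao et al. [1] removed both obstacles for the squared loss. Their main result is Thm. 2 of [1], read together with its first step, Thm. 1; the TPAUC versions are Thms. 7 and 8. The pairs are decoupled by the saddle-point variables $a,b,\gamma$ of Ying et al. [4], and the ranking is replaced by a minimization over thresholds.

The second operation requires the instance losses to be monotone in the score, which confines $\gamma$ to an interval depending on $(a,b)$. Shrinking the range of a maximum could lower the optimal value. Appendix C of [1] rules this out by computing the constrained maximum and minimizing the result piece by piece. Later work [2, 3] keeps the same route and the same coupled interval. This suggests a question:

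> ***Can the equivalence be proved without solving the constrained problem?***

It can, because a lower bound on a maximum needs only one feasible point. If $\mu$ and $\nu$ are the mean scores of the selected positives and negatives, the point $\gamma=\max\{\nu-a,\ b-\mu\}$ suffices. Tab. 1 compares the two proofs.

*Table 1: Ingredients of the two proofs.*

| Task | Shao et al. [1] | This paper |
|---|---|---|
| Decoupling the pairs | Three variational formulas | One identity |
| Coupled range of $\gamma$ | Two lemmas, with two and three cases | One substitution in that identity |
| Sample selection | A cited top-$k$ lemma, and a subgradient argument for populations | One pointwise inequality |
| Generalization | Four lemmas and three five-term expansions, assuming $0\in\mathcal F$ | Two textbook facts, applied to hinge functions |

The contributions are the following.

- We give a short, self-contained proof of the reformulation theorem, with the objectives and parameter ranges of [1] unchanged. The whole proof is in Appendices B.1 and B.2.
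- We reprove the generalization bounds (Thms. 4 and 9 of [1]) with explicit constants.
- We show that the same argument yields a strongly concave minimax problem over a fixed box, with no regularization.

The convergence rate of the solver in [1] is quoted there from other work and is not our subject.

## 2 Preliminaries

**Notations.** Let $z=(x,y)$ with $y\in\{0,1\}$, let $p=\Pr[y=1]\in(0,1)$, and let $f:\mathcal X\to[0,1]$ be a measurable scoring function. We write $u$ for the score of a random positive instance, $v$ for that of a random negative instance, and $[t]_+=\max\{t,0\}$.

The distribution of $z$ is arbitrary. Taking the data distribution gives the *population version* of each statement. Taking the uniform distribution on a sample $S$ with $n_+$ positives and $n_-$ negatives gives the *empirical version*, in which $p=n_+/n$ and $n=n_++n_-$.

**Selected instances.** Fix $\alpha,\beta\in(0,1]$ and quantiles $\eta_+,\eta_-\in[0,1]$ with
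$$\Pr[u<\eta_+]\le\alpha\le\Pr[u\le\eta_+],\qquad \Pr[v>\eta_-]\le\beta\le\Pr[v\ge\eta_-].$$
Let $w_+$ equal $1$ below $\eta_+$ and $0$ above it. Let $w_-$ equal $1$ above $\eta_-$ and $0$ below it. By the displayed inequalities, we can choose $w_\pm(\eta_\pm)\in[0,1]$ so that
$$\mathbb E\,w_+(u)=\alpha,\qquad \mathbb E\,w_-(v)=\beta .$$
The *selected scores* are independent random variables $U,V$ with laws
$$\mathbb E\,g(U)=\frac1\alpha\mathbb E[w_+(u)g(u)],\qquad \mathbb E\,g(V)=\frac1\beta\mathbb E[w_-(v)g(v)].\tag{1}$$
In [1] the quantiles are assumed to cut off mass exactly $\alpha$ and $\beta$. In that case we take $w_+(u)=\mathbb I_{u\le\eta_+}$ and $w_-(v)=\mathbb I_{v\ge\eta_-}$.

**TPAUC.** The squared surrogate risk is
$$R(f)=\mathbb E\,(1-U+V)^2.\tag{2}$$
The population risk of [1] is $\alpha\beta R(f)$. When $\alpha n_+$ and $\beta n_-$ are integers, the empirical version $\hat R(f)$ is the average loss over all pairs formed from the $\alpha n_+$ lowest positives and the $\beta n_-$ highest negatives. This is the empirical risk of [1]. Rounding these counts down amounts to using the levels $\lfloor\alpha n_+\rfloor/n_+$ and $\lfloor\beta n_-\rfloor/n_-$ throughout.

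**OPAUC.** This is the case $\alpha=1$, with $\eta_+=1$ and $w_+\equiv1$.

## 3 Problem Formulation

### 3.1 Reformulating the OPAUC and the TPAUC

For $(a,b)\in[0,1]^2$ and $\gamma\in[-1,1]$, the instance losses are
$$\ell_+(u)=(u-a)^2-2(1+\gamma)u,\qquad \ell_-(v)=(v-b)^2+2(1+\gamma)v.$$
On $[0,1]$ they take values in $\Omega_s=[-4,1]$ and $\Omega_{s'}=[0,5]$, respectively. Three nested ranges of $\gamma$ occur:
$$\Omega^{tp}_\gamma=[\max\{-a,b-1\},1]\ \subseteq\ \Omega^{op}_\gamma=[b-1,1]\ \subseteq\ [-1,1].\tag{3}$$

**Step 1: Instance-wise Reformulation.** Define
$$F=\frac{y}{\alpha p}\,w_+(f(x))\,\ell_+(f(x))+\frac{1-y}{\beta(1-p)}\,w_-(f(x))\,\ell_-(f(x))-\gamma^2 .$$
This is $F_{tp}$ of [1], and it is $F_{op}$ when $\alpha=1$. By Eq. (1), its expectation is
$$\Phi(a,b,\gamma):=\mathbb E_z[F]=\mathbb E\,\ell_+(U)+\mathbb E\,\ell_-(V)-\gamma^2.$$
We treat the three ranges together (see Appendix B.1 for the proof).

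**Theorem 1.** *Let $\Gamma$ be any of the three ranges in Eq. (3). For every $f:\mathcal X\to[0,1]$,*
$$\min_{(a,b)\in[0,1]^2}\ \max_{\gamma\in\Gamma}\ \mathbb E_z[F]=R(f)-1 .$$

**Step 2: Sample Selection by Thresholds.** The function $F$ still involves quantiles. The following objectives of [1] do not:
$$G_{op}=\frac yp\,\ell_+(f(x))+\frac{1-y}{1-p}\Big(s'+\frac{[\ell_-(f(x))-s']_+}{\beta}\Big)-\gamma^2,$$
$$G_{tp}=\frac yp\Big(s+\frac{[\ell_+(f(x))-s]_+}{\alpha}\Big)+\frac{1-y}{1-p}\Big(s'+\frac{[\ell_-(f(x))-s']_+}{\beta}\Big)-\gamma^2 .$$
We can now state the main theorem (see Appendix B.2 for the proof).

**Theorem 2** (Shao et al. [1])**.** *For every $f:\mathcal X\to[0,1]$, the following hold in both the population and the empirical version.*

*(a) (OPAUC.) If $\alpha=1$, then*
$$R(f)-1=\min_{(a,b)\in[0,1]^2}\max_{\gamma\in[-1,1]}\mathbb E_z[F]=\min_{(a,b)\in[0,1]^2}\ \max_{\gamma\in\Omega_\gamma^{op}}\ \min_{s'\in\Omega_{s'}}\mathbb E_z[G_{op}].$$

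*(b) (TPAUC.) For all $\alpha,\beta\in(0,1]$,*
$$R(f)-1=\min_{(a,b)\in[0,1]^2}\max_{\gamma\in[-1,1]}\mathbb E_z[F]=\min_{(a,b)\in[0,1]^2}\ \max_{\gamma\in\Omega_\gamma^{tp}}\ \min_{s\in\Omega_s,\,s'\in\Omega_{s'}}\mathbb E_z[G_{tp}].$$

*In particular, in each part the three problems have the same minimizers over any class of scoring functions.*

**Step 3: Smoothing.** For $\kappa>0$, the softplus function $r_\kappa(t)=\kappa^{-1}\log(1+e^{\kappa t})$ satisfies
$$0\le r_\kappa(t)-[t]_+=\kappa^{-1}\log(1+e^{-\kappa|t|})\le\kappa^{-1}\log2.\tag{4}$$
Minima and maxima preserve uniform inequalities. Hence replacing $[\cdot]_+$ by $r_\kappa$ changes the values in Thm. 2 by at most $(\alpha^{-1}+\beta^{-1})\kappa^{-1}\log 2$. This is the $O(1/\kappa)$ bias bound of [1], obtained from the same estimate as there.

### 3.2 Removing the Regularizer

This subsection is not needed for Thm. 2. To reach a standard minimax problem, [1] takes three further steps. It subtracts a term $\omega\gamma^2$, exchanges a minimum with a maximum, and removes the coupled constraint by Lagrange multipliers. Its condition for strong concavity makes $\omega$ grow with $\kappa$, while its bias bound is for $\omega=0$.

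A change of objective avoids all three steps. The proof of Thm. 2 shows that $s=\ell_+(\eta_+)$ and $s'=\ell_-(\eta_-)$ are optimal, and $\eta_\pm$ do not depend on $\gamma$. We therefore place the thresholds on the scores. Put
$$k_+(u,t)=2(1+\gamma+a)-u-t,\qquad k_-(v,t')=2(1+\gamma-b)+v+t',$$
$$\begin{aligned}H={}&\frac yp\Big(\ell_+(t)+\frac{[t-f(x)]_+\,k_+(f(x),t)}{\alpha}\Big)\\&+\frac{1-y}{1-p}\Big(\ell_-(t')+\frac{[f(x)-t']_+\,k_-(f(x),t')}{\beta}\Big)-\gamma^2 .\end{aligned}$$
Let $H^\kappa$ be $H$ with $r_\kappa$ in place of $[\cdot]_+$. The next result is proved in Appendix B.3.

**Corollary 1.** *For every $f:\mathcal X\to[0,1]$,*
$$\min_{(a,b,t,t')\in[0,1]^4}\ \max_{\gamma\in[-1,1]}\ \mathbb E_z[H]=R(f)-1 .$$
*Replacing $H$ by $H^\kappa$ changes this value by at most $6(\alpha^{-1}+\beta^{-1})\kappa^{-1}\log2$. For every $\kappa>0$, the function $H^\kappa$ is smooth in $(f(x),a,b,t,t',\gamma)$ and satisfies $\partial_\gamma^2H^\kappa=-2$.*

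## 4 Generalization Analysis

Let $S$ be an i.i.d. sample containing both labels. Let $\mathcal F$ be a class of functions into $[0,1]$; as usual, we assume that the suprema over $\mathcal F$ below are measurable.

**Definition 1.** Let $x_1,\dots,x_{n_+}$ be the positive instances and let $\sigma_i$ be independent uniform signs. Set
$$\hat\Re_+(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1{n_+}\sum_{i=1}^{n_+}\sigma_if(x_i).$$
Define $\hat\Re_-(\mathcal F)$ in the same way from the negative instances.

By Thm. 2, $R(f)-\hat R(f)$ equals the difference between the population and empirical min-max-min values. That difference is the quantity bounded in Thms. 4 and 9 of [1]. The following theorem gives both bounds, with $\alpha=1$ for OPAUC (see Appendix C for the proof).

**Theorem 3.** *For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
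$$R(f)-\hat R(f)\le\frac{6e_+}{\alpha}+\frac{6e_-}{\beta},\qquad e_\pm=2\hat\Re_\pm(\mathcal F)+\frac1{\sqrt{n_\pm}}+3\sqrt{\frac{\log(4/\delta)}{2n_\pm}} .$$

**Remark 1.** The statements in [1] write the complexity term as $O(\hat\Re_++\hat\Re_-)$, while the last display of the OPAUC proof there contains $\beta^{-1}\hat\Re_-$. The hidden constant must indeed depend on $\beta$.

To see this, let the negatives be uniform on $[0,1]$, place all positives at the point $2$, and let $\mathcal F$ consist of the indicators of Borel subsets of $[0,\beta]$. Then $\hat\Re_+=0$. Also, $\hat\Re_-$ is half the fraction of sampled negatives lying in $[0,\beta]$, so it tends to $\beta/2$ almost surely. The indicator of $[0,\beta]$ with the sample points removed has $R=4$ and $\hat R=1$. Thus the coefficient of $\hat\Re_-$ must be at least $6/\beta$. Thm. 3 gives $12/\beta$.

## 5 Conclusion

The instance-wise reformulation of OPAUC and TPAUC follows from a quadratic identity, one feasible value of $\gamma$, and a pointwise inequality for the hinge function. The constrained maximum never has to be computed. The same ingredients give a strongly concave formulation on a box, and the generalization analysis reduces to hinge functions of the score. We have not tested the objective of Cor. 1 experimentally.

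## Appendix A Related Work

**AUC Optimization.** The saddle-point form of the squared AUC risk is due to Ying et al. [4]. The decomposition of this risk into two variances and a squared mean gap is well known [4, 5], and [1] uses it too. Eq. (5) below is that decomposition with the squares completed.

**Partial AUC Optimization.** The objectives $F$, $G_{op}$ and $G_{tp}$, their parameter ranges, and the monotonicity of $\ell_\pm$ all come from [1]. The threshold formula is the classical representation of conditional value-at-risk [6], used for average top-$k$ losses in [7]. Appendix B.2 writes out its standard direct verification. What is new in our proof of Thm. 2 is the point in Eq. (6), which replaces Appendix C of [1] and handles the constrained and unconstrained problems together.

The journal version [2] adds an exact formulation with one extra weight per instance, and [3] adapts the method to another region of the ROC curve. Both retain the coupled range of $\gamma$. Our detailed comparison is with [1]; for [2, 3] we rely on the derivations in their main texts.

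Concerning Cor. 1, thresholds on scores also appear in bilevel formulations of PAUC [8]. The fact that a single quantile minimizes the threshold objective for every increasing transformation of the score is familiar from quantile forecasting [9].

**Generalization Analysis.** A VC-dimension bound for OPAUC appears in [10]. Rademacher bounds for conditional value-at-risk, based on the threshold formula, appear in [11]. Writing an increasing convex function as a mixture of hinges is a standard device in the theory of stochastic orders [12]. The paper [2] also states a bound based on local Rademacher complexity, which is a different result and is not treated here.

## Appendix B Proofs for Section 3

### B.1 Step 1: Proof of Theorem 1

Let $\mu=\mathbb EU$, $\nu=\mathbb EV$ and $\Delta=\nu-\mu$. By the definitions and the independence of $U$ and $V$,
$$\begin{aligned}R(f)&=\operatorname{Var}U+\operatorname{Var}V+(1+\Delta)^2,\\ \Phi(a,b,\gamma)&=\operatorname{Var}U+\operatorname{Var}V+(\mu-a)^2+(b-\nu)^2+2(1+\gamma)\Delta-\gamma^2 .\end{aligned}$$
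Subtracting gives
$$\Phi(a,b,\gamma)=R(f)-1+(\mu-a)^2+(b-\nu)^2-(\gamma-\Delta)^2.\tag{5}$$

*Upper bound.* At $(a,b)=(\mu,\nu)\in[0,1]^2$, Eq. (5) gives $\Phi\le R(f)-1$ for every $\gamma$.

*Lower bound.* Given any $(a,b)\in[0,1]^2$, take
$$\gamma_0=\max\{\nu-a,\ b-\mu\}.\tag{6}$$
Since $a,b,\mu,\nu\in[0,1]$, we have $\max\{-a,b-1\}\le\gamma_0\le1$, so $\gamma_0$ lies in all three ranges. Moreover $\gamma_0-\Delta=\max\{\mu-a,\ b-\nu\}$. The last square in Eq. (5) therefore cancels one of the other two, and $\Phi(a,b,\gamma_0)\ge R(f)-1$. ∎

### B.2 Step 2: Proof of Theorem 2

Since $0\le w_-\le1$ and $\mathbb E\,w_-(v)=\beta$, every $s'$ satisfies
$$s'+\frac1\beta\mathbb E[\ell_-(v)-s']_+\ \ge\ s'+\frac1\beta\mathbb E\big[w_-(v)(\ell_-(v)-s')\big]=\mathbb E\,\ell_-(V).\tag{7}$$
If $\gamma\ge b-1$, then $\ell_-'(v)=2(v+1+\gamma-b)\ge0$ on $[0,1]$. Take $s'=\ell_-(\eta_-)\in\Omega_{s'}$. Then $w_-(v)=1$ wherever $\ell_-(v)>s'$, and $w_-(v)=0$ wherever $\ell_-(v)<s'$. So equality holds in Eq. (7).

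Likewise, $s+\alpha^{-1}\mathbb E[\ell_+(u)-s]_+\ge\mathbb E\,\ell_+(U)$ for every $s$. If $\gamma\ge-a$, then $\ell_+'(u)=2(u-1-\gamma-a)\le0$ on $[0,1]$, so equality holds at $s=\ell_+(\eta_+)\in\Omega_s$.

Hence $\min_{s,s'}\mathbb E_z[G_{tp}]=\Phi$ for $\gamma\in\Omega_\gamma^{tp}$. When $\alpha=1$, also $\min_{s'}\mathbb E_z[G_{op}]=\Phi$ for $\gamma\in\Omega_\gamma^{op}$. Thm. 1 now gives (a) and (b). ∎

### B.3 Proof of Corollary 1

Factoring the differences of squares gives
$$\ell_+(u)-\ell_+(t)=(t-u)\,k_+(u,t),\qquad \ell_-(v)-\ell_-(t')=(v-t')\,k_-(v,t').\tag{8}$$

*Upper bound.* Take $(t,t')=(\eta_+,\eta_-)$. Then $[t-u]_+=w_+(u)(t-u)$ and $[v-t']_+=w_-(v)(v-t')$. By Eqs. (1) and (8), $\mathbb E_z[H]=\Phi$ for every $\gamma\in[-1,1]$. At $(a,b)=(\mu,\nu)$, this is at most $R(f)-1$ by Eq. (5).

*Lower bound.* Given $(a,b,t,t')$, take $\gamma=\gamma_0\in\Omega^{tp}_\gamma$. Then $k_\pm\ge0$, so by Eq. (8), $H$ equals $G_{tp}$ at $s=\ell_+(t)$ and $s'=\ell_-(t')$. By Appendices B.2 and B.1,
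$$\mathbb E_z[H]\ge\Phi(a,b,\gamma_0)\ge R(f)-1.$$

Finally, $-2\le k_\pm\le6$ on the whole box, so Eq. (4) gives the bias bound. The function $H^\kappa$ is smooth because $r_\kappa$ is. The arguments of $r_\kappa$ do not involve $\gamma$, so $H^\kappa+\gamma^2$ is affine in $\gamma$. ∎

## Appendix C Proof of the Generalization Bound

Write $\hat{\mathbb E}$ for a sample mean and $\hat\Re$ for the empirical Rademacher complexity, normalized as in Def. 1. We use two textbook facts, both of which [1] also uses.

**(i)** [13, Thm. 3.3]. Let $\mathcal G$ be a class of functions into $[0,1]$, and draw $m$ i.i.d. points. With probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}(\mathbb E-\hat{\mathbb E})g\le2\hat\Re(\mathcal G)+3\sqrt{\frac{\log(2/\delta)}{2m}} .$$

**(ii)** [13, Lem. 5.7]. If $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $\hat\Re(\psi\circ\mathcal G)\le\hat\Re(\mathcal G)$ for every class $\mathcal G$ of real-valued functions.

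**Proof of Theorem 3.** Condition on the labels, so that the instances within each class are i.i.d. Write $\mathbb E_\pm$ and $\hat{\mathbb E}_\pm$ for the population and sample means within each class.

*Hinge functions.* Define
$$\varepsilon_-=\sup_{f\in\mathcal F,\,t\in[0,1]}(\mathbb E_--\hat{\mathbb E}_-)[f-t]_+,\qquad \varepsilon_+=\sup_{f\in\mathcal F,\,t\in[0,1]}(\mathbb E_+-\hat{\mathbb E}_+)[1-f-t]_+ .$$
Both are nonnegative, as $t=1$ shows. Let $\bar\sigma$ be the mean of $n_-$ independent signs. By (ii), the class $\{[f-t]_+\}$ has complexity at most
$$\hat\Re_-(\mathcal F)+\mathbb E\sup_{t\in[0,1]}(-t\bar\sigma)=\hat\Re_-(\mathcal F)+\tfrac12\mathbb E|\bar\sigma|\le\hat\Re_-(\mathcal F)+\frac1{2\sqrt{n_-}} .$$
The same argument applies to the positives, since $\hat\Re_+(1-\mathcal F)=\hat\Re_+(\mathcal F)$. Applying (i) to each class with $\delta/2$, we get $\varepsilon_+\le e_+$ and $\varepsilon_-\le e_-$ with probability at least $1-\delta$.

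*Mixtures of hinges.* Let $\varphi$ be convex, nondecreasing and $6$-Lipschitz on $[0,1]$. Its right derivative is the distribution function of a nonnegative measure $\lambda$ on $[0,1)$ of mass at most $6$. Integrating gives $\varphi(r)=\varphi(0)+\int[r-t]_+\,d\lambda(t)$. Hence, for all $f\in\mathcal F$,
$$(\mathbb E_--\hat{\mathbb E}_-)\varphi(f)\le6\varepsilon_-,\qquad(\mathbb E_+-\hat{\mathbb E}_+)\varphi(1-f)\le6\varepsilon_+.\tag{9}$$

For $\gamma\in\Omega_\gamma^{tp}$, the convex functions $r\mapsto\ell_-(r)$ and $r\mapsto\ell_+(1-r)$ have derivatives $2(r+1+\gamma-b)$ and $2(r+a+\gamma)$, both in $[0,6]$. So Eq. (9) applies to $\varphi(r)=[\ell_-(r)-s']_+$ and to $\varphi(r)=[\ell_+(1-r)-s]_+$. For all $f\in\mathcal F$ and all feasible $a,b,\gamma,s,s'$, it gives
$$\mathbb E_z[G_{tp}]\le\hat{\mathbb E}_z[G_{tp}]+\frac{6\varepsilon_+}\alpha+\frac{6\varepsilon_-}\beta .$$
Apply $\min_{a,b}\max_\gamma\min_{s,s'}$ to both sides and use Thm. 2(b). ∎

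**Remark 2.** As in the proofs of [1], the empirical objective above averages within each class, that is, it uses $p=n_+/n$. Keeping the population value of $p$ instead does not change the order of the bound for fixed $\delta$.

Indeed, in both $G_{op}$ and $G_{tp}$, the factors multiplying $y/p$ and $(1-y)/(1-p)$ are at most $5/\alpha$ and $5/\beta$ in absolute value. With $m_\pm=\mathbb E\,n_\pm$, the empirical objective therefore changes uniformly by at most
$$\frac5\alpha\Big|\frac{n_+}{m_+}-1\Big|+\frac5\beta\Big|\frac{n_-}{m_-}-1\Big| .$$
Outside an event of probability at most $4\delta$, the inequalities of Chebyshev and Markov give $|n_\pm-m_\pm|\le\sqrt{m_\pm/\delta}$ and $n_\pm\le m_\pm/\delta$. The change is then at most $5\delta^{-1}\big(\alpha^{-1}n_+^{-1/2}+\beta^{-1}n_-^{-1/2}\big)$.
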